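\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,algpseudocode}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Algorithm}[Theorem]{{\bf Algorithm}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Tensor trace maximization in polynomial time]{Tensor trace maximization in polynomial time up to a factor $O(d^2)$ and a small additive error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how close an efficient algorithm can get to the global optimum in the approximate orthogonal diagonalization of an arbitrary real tensor $\calA$ of dimension $n$ and fixed order $d\geq3$.
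For every fixed $\varepsilon>0$ we give a randomized algorithm, polynomial in exact real arithmetic, that attains at least $c/d^2$ times the maximal trace, less $\varepsilon\sqrt n\|\calA\|$. Here $c>0$ is an absolute constant. For the Frobenius norm of the diagonal the factor is $c/d$ and the additive error is $\varepsilon\|\calA\|$.
For all sufficiently large $d$ and sufficiently small $\varepsilon$, we show that it is NP-hard to improve these factors by more than a power of $\log d$. For $d\geq4$, the exponential time hypothesis excludes a deterministic polynomial-time constant-factor approximation without the additive error.
\end{abstract}

\maketitle

\section{Introduction}

Approximate diagonalization of tensors is a basic tool of independent component analysis and blind source separation~\cite{Comon94}. Given a tensor $\calA\in\R^{n\times n\times\cdots\times n}$ of order $d\geq3$, one looks for orthogonal matrices $U=(U_1,\ldots,U_d)$ for which the core tensor
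\begin{equation}\label{core}
\calS=\calA\times_1U_1^T\times_2U_2^T\cdots\times_dU_d^T
\end{equation}
has a large diagonal. The diagonal is measured either by its Frobenius norm~\cite{Be21,ChenSaad,LUC18} or by the trace~\cite{BP21,MMVL08}. To cover both choices, for $1\leq p\leq2$ we set
\begin{equation}\label{problem}
f_p(U)=\Big(\sum_{r=1}^n|\calS_{rr\cdots r}|^p\Big)^{1/p},\qquad \nu_p(\calA)=\max_Uf_p(U).
\end{equation}
The signs of the diagonal entries can be absorbed into $U_1$, so $\nu_1(\calA)$ is the maximal trace. Maximizing $f_2$ is the same as minimizing the off-norm. We always have $\nu_p(\calA)\leq n^{1/p-1/2}\|\calA\|$, where $\|\cdot\|$ is the Frobenius norm.

Begovi\'c Kova\v{c} and Perkovi\'c~\cite{BP21}, following Moravitz Martin and Van Loan~\cite{MMVL08}, maximize the trace by a Jacobi-type algorithm started from the identity or from the HOSVD. Their analysis, like those in~\cite{Be21,ChenSaad,LUC18,LUC20}, concerns stationary points, and they point out that the limit need not be the desired solution. It can be arbitrarily worse, as the example in Section~\ref{sec:example} shows. The question we address is what can be guaranteed relative to the \emph{global} maximum.

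Global results are known for tensors that are close to diagonalizable ones~\cite{MSS16,MHG15,SS17}. The work closest to ours is that of Hopkins and Steurer~\cite{HS17}. They consider a tensor that has only a constant correlation $\delta$ with $\sum_ia_i^{\otimes3}$, where the $a_i$ are orthonormal, and find in polynomial time vectors correlated with a fraction of the $a_i$. There the weights are equal and the quality of the output deteriorates with $\delta$.

Here we make no assumption on $\calA$. For fixed $d\geq3$ and $\varepsilon>0$ we give a randomized algorithm that uses polynomially many operations of exact real arithmetic and returns orthogonal matrices with
\begin{equation}\label{main}
f_p(U)\geq\frac{\nu_p(\calA)}{Cd^{2/p}}-\varepsilon\,n^{1/p-1/2}\|\calA\|,
\end{equation}
where $C$ is an absolute constant (Theorem~\ref{thm:main}). Thus, whenever the optimum is at least a fixed fraction $\delta$ of its trivial upper bound, it is approximated within a factor that depends neither on $n$, nor on $\delta$, nor on the spread of the optimal diagonal entries. The output can be used to initialize the algorithm from~\cite{BP21}. That algorithm never decreases the trace, so all its iterates then satisfy~\eqref{main} with $p=1$.

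We also determine the correct dependence on $d$, up to logarithms. For all sufficiently large $d$, it is NP-hard to approximate $\nu_p$ within the factor $(cd^2/\log^7d)^{1/p}$, even if the optimum is at least a fraction $\delta_d>0$ of its trivial bound (Theorem~\ref{thm:hard}). Trace maximization resembles $d$-dimensional matching, which the greedy algorithm approximates within the factor $d$. The threshold $d^{2+o(1)}$ is larger because a real multilinear form can lose almost all of its value when all its arguments are turned in the same direction by an angle of order $(\log d)/d$. Finally, for $d\geq4$ the additive term in~\eqref{main} cannot be removed by a deterministic polynomial-time algorithm, unless the exponential time hypothesis fails (Proposition~\ref{prop:additive}).

Several known ideas enter the algorithm. Truncation of matricizations followed by Gaussian contraction is used in~\cite{SS17}, building on~\cite{MSS16}, and our truncation is an energy decrement argument in the spirit of Frieze and Kannan~\cite{FK99}. We also use matrix multiplicative weights~\cite{AK16} and a weighted version of the barrier method of Batson, Spielman and Srivastava~\cite{BSS12}. The new points are a truncation bound that holds for all diagonals and all scales at once, a selection procedure that works in $d$ modes simultaneously and loses only $O(d^2)$, and the matching lower bound. These are results on complexity. The constants and the degree of the polynomial are large, and we do not propose the algorithm for practical computation.

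Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:algorithm} describes the algorithm. The bound~\eqref{main} is proved in Section~\ref{sec:proofs} and the lower bounds in Section~\ref{sec:hardness}. Section~\ref{sec:example} contains the example.

\section{Preliminaries and notation}\label{sec:notation}

We assume $n\geq2$ and write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the matrix spectral norm. Logarithms are natural. A tensor is identified with its multilinear form,
$$\calA(x)=\langle\calA,x_1\otimes\cdots\otimes x_d\rangle,\qquad x=(x_1,\ldots,x_d).$$
The diagonal entries of the core~\eqref{core} are $\calA(u^r)$, where $u^r=(U_1e_r,\ldots,U_de_r)$. The \emph{spectral norm} $\|\calA\|_\sigma$ is the maximum of $\calA(x)$ over tuples of unit vectors.

Every partition of the modes into two nonempty sets defines a \emph{matricization} of $\calA$. We denote by $\|\calA\|_\flat$ the largest spectral norm of these matrices. Clearly $\|\calA\|_\sigma\leq\|\calA\|_\flat$. The norm $\|\calA\|_\flat$ does not increase when $\calA$ is multiplied in some mode by a matrix of spectral norm at most one, or contracted with a unit vector.

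A family of $d$-tuples $x^1,\ldots,x^m$ is called a \emph{Bessel family} if
$$\sum_{r=1}^mx_l^r(x_l^r)^T\preceq I,\qquad 1\leq l\leq d.$$
The tuples $u^1,\ldots,u^n$ are an example.

Operations are counted in exact real arithmetic. Singular value and symmetric eigenvalue decompositions, scalar elementary functions, roots of scalar polynomials, and standard Gaussian samples are taken to have polynomial cost. The hardness results refer to tensors with rational entries and to the usual Turing model.

We will use the following published results.
\begin{itemize}
\item[(R1)] (Tropp~\cite{Tropp12}) Let $M_i$ be $n_1\times n_2$ matrices with $\|\sum M_iM_i^T\|_2\leq\kappa^2$ and $\|\sum M_i^TM_i\|_2\leq\kappa^2$. For independent standard Gaussians $g_i$ and $s>0$,
$$\mathbb{P}\Big(\Big\|\sum g_iM_i\Big\|_2>s\kappa\Big)\leq(n_1+n_2)e^{-s^2/2}.$$
\item[(R2)] (Banach~\cite{Banach38}) A symmetric real tensor $\calT$ satisfies $\|\calT\|_\sigma=\max_{|v|=1}|\calT(v,\ldots,v)|$.
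\item[(R3)] (Chan~\cite{Chan16}) There is $c_0>0$ such that, for every sufficiently large constant $\Delta$, it is NP-hard to approximate the independence number of graphs of maximum degree at most $\Delta$ within the factor $c_0\Delta/\log^4\Delta$.
\item[(R4)] (Barak et al.~\cite{BBHKSZ}) Under the exponential time hypothesis, no polynomial-time algorithm approximates $\max_{|x|=1}\|Mx\|_4$, for a given matrix $M$, within a constant factor.
\end{itemize}

\section{Polynomial-time diagonalization algorithm}\label{sec:algorithm}

The algorithm first removes the large singular values of the matricizations. This has little effect on any diagonal, and it makes rank-one approximation tractable. Rank-one approximations are then used to build a list of candidate columns that overloads no direction in any mode. A Bessel family is selected from the list and turned into orthogonal matrices.

Let $\|\calA\|=1$, $1\leq p\leq2$, and $0<\varepsilon<1$. Set
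$$N=n^{1/p-1/2},\qquad K=\frac{d+1}{\varepsilon^2},\qquad \Theta=\{2^{-j}\,:\,j=0,1,\ldots,\ 2^{-j}\geq\varepsilon/\sqrt n\}.$$
The elements of $\Theta$ are the scales at which we look for diagonal entries.

\emph{Truncation.} Start with $\calB=\calA$ and go through $\theta\in\Theta$ in decreasing order. While some matricization of $\calB$ has a singular value larger than $K\theta$, subtract from it the leading rank-one term of its SVD. When there is no such matricization, store $\calB_\theta=\calB$ and move to the next scale. Hence
\begin{equation}\label{flat}
\|\calB_\theta\|_\flat\leq K\theta,\qquad\theta\in\Theta.
\end{equation}

\emph{Rank-one trials.} One trial for a tensor $\calC_d$ of order $d$ is the following. Draw independent standard Gaussian vectors $g_d,\ldots,g_3$ and form the tensors $\calC_{j-1}=\calC_j\times_jg_j^T$ of order $j-1$. Let $y_1,y_2$ be leading singular vectors of the matrix $\calC_2$. For $j=3,\ldots,d$, let $y_j$ be a unit vector that maximizes $\calC_j(y_1,\ldots,y_{j-1},\cdot)$. The trial returns $y=(y_1,\ldots,y_d)$.

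\emph{The list.} Let $W>0$ be a guess for the $p$th power of the optimum, up to a constant, and let $\Theta_W=\{\theta\in\Theta:\theta^p\geq W/n\}$. A \emph{term} is a triple $(x,\theta,t)$ such that
\begin{equation}\label{term}
|x_l|\leq1\ \ (1\leq l\leq d),\qquad\theta\in\Theta_W,\qquad\theta\leq t\leq(d+1)\theta,\qquad\calB_\theta(x)\geq t/4.
\end{equation}
Its \emph{weight} is $w=t^p$. The list is initially empty. If it contains the terms with tuples $x^1,\ldots,x^k$, we define
\begin{equation}\label{prices}
G_l=\sum_{j=1}^kx_l^j(x_l^j)^T,\qquad Z=\sum_{l=1}^d\tr e^{G_l},\qquad T_l=\frac{e^{G_l}}{Z}.
\end{equation}
The matrices $T_l$ penalize the directions that have already been used. For every $\theta\in\Theta_W$ we run rank-one trials on
\begin{equation}\label{scaled}
\calC=\calB_\theta\times_1D_1\cdots\times_dD_d,\qquad D_l=(I+W\theta^{-p}T_l)^{-1/2}.
\end{equation}
If no trial gives $\calC(y)\geq\theta/2$, the guess $W$ is abandoned. Otherwise, we take one successful pair $(\theta,y)$ and append $(x,\theta,t)$ to the list, where
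\begin{equation}\label{newterm}
b_l=1-|D_ly_l|^2,\qquad x_l=\sqrt{1+b_l}\,D_ly_l,\qquad t=\Big(1+\sum_{l=1}^db_l\Big)\theta.
\end{equation}
We stop as soon as the total weight $\Omega$ of the list is at least $W\log(dn)$, and set $\mu=W/(5\Omega)$.

\emph{Selection.} This step uses only the tuples $x^j$, their weights $w_j$, and $\mu$. Let
$$V=\mu\sum_jw_j,\qquad\Psi_l=\mu\sum_jw_jx_l^j(x_l^j)^T.$$
We maintain matrices $F_l$, initially zero, and a number $u$, initially one. We write
$$R_l=(uI-F_l)^{-1},\qquad Q=\sum_l\tr(R_l\Psi_lR_l).$$
In one iteration we first increase $u$ until $Q=2dV$, in case that $Q>2dV$. Then we choose an index $j$, possibly one that was chosen before, such that
\begin{equation}\label{choice}
\rho_j\coloneqq\sum_l(x_l^j)^T(R_l-u^{-1}I)x_l^j\leq2,\qquad
q_j\coloneqq\sum_l(x_l^j)^TR_l\Psi_lR_lx_l^j\leq4dw_j.
\end{equation}
We form the vectors
\begin{equation}\label{shrink}
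z_l=\bigg(\frac{1-1/d}{\max\{1,(x_l^j)^TR_lx_l^j\}}\bigg)^{1/2}x_l^j,
\end{equation}
add $z_lz_l^T$ to $F_l$, and output the tuple with the components $(1+1/d)^{-1/2}z_l$. We stop as soon as the chosen weights add up to at least $V/(4d^2)$.

\emph{Orthogonalization.} Let $y^1,\ldots,y^m$ be the selected tuples. We will see that $m\leq n$. Form the $n\times n$ matrices $Y_l=[y_l^1\ \cdots\ y_l^m\ 0]$, and extend the definition of $f_p$ to such matrices. Choose $\omega$ in the unit ball of the dual of $\ell_p^n$ such that
\begin{equation}\label{weighted}
\sum_{r=1}^n\omega_r\calA(Y_1e_r,\ldots,Y_de_r)=f_p(Y).
\end{equation}
As a function of one matrix $Y_l$, the left-hand side has the form $\langle M_l,Y_l\rangle$. For $l=1,\ldots,d$ in turn, replace $Y_l$ by an orthogonal polar factor $U_l$ of the current $M_l$.

These steps are collected in Algorithm~\ref{agm}.

\begin{Algorithm}\label{agm}
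\hrule\vspace{1ex}
\emph{Approximate diagonalization with a global guarantee}
\vspace{0.5ex}\hrule
\begin{algorithmic}
\State \textbf{Input:} $\calA\in\R^{n\times\cdots\times n}$ with $\|\calA\|=1$, $p\in[1,2]$, $\varepsilon\in(0,1)$
\State \textbf{Output:} orthogonal matrices $U_1,\ldots,U_d$
\State Compute the truncations $\calB_\theta$, $\theta\in\Theta$.
\For {every power of two $W\in[(\varepsilon N)^p/4,\,N^p]$}
\State Build the list using~\eqref{prices}--\eqref{newterm}.
\If {$W$ was not abandoned}
\State Select $y^1,\ldots,y^m$ using~\eqref{choice} and~\eqref{shrink}.
\State Orthogonalize and store the result.
\EndIf
\EndFor
\State Among $(I,\ldots,I)$ and the stored results, take $U$ with the largest $f_p$.
\State Change the signs of the columns of $U_1$ so that the diagonal is nonnegative.
\end{algorithmic}
\hrule
\end{Algorithm}

\section{Approximation proofs}\label{sec:proofs}

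\subsection{Truncation and rank-one trials}

The truncation can remove most of the Frobenius norm of $\calA$. Nevertheless, its effect on the diagonal is small in every system of bases, even if each diagonal entry is evaluated at its own scale.

\begin{Lemma}\label{lm:trunc}
The truncation makes at most $n$ subtractions. For every Bessel family $(x^r)$ and every choice of scales $\theta_r\in\Theta$,
\begin{equation}\label{eq:trunc}
\sum_r\theta_r\,|\calA(x^r)-\calB_{\theta_r}(x^r)|\leq\frac1K.
\end{equation}
\end{Lemma}

\begin{proof}
Let the $i$th subtracted tensor be $\sigma_i\calE_i$, where $\sigma_i$ is the singular value, and let $\theta(i)$ be the scale at which it is subtracted. The subtraction decreases $\|\calB\|^2$ by $\sigma_i^2$. Thus $\sum_i\sigma_i^2\leq1$, while $\sigma_i>K\theta(i)\geq1/\sqrt n$. This bounds the number of subtractions.

For a nonempty set $J$ of modes put $x_J^r=\bigotimes_{l\in J}x_l^r$. All vectors of a Bessel family have norm at most one. Hence $x_J^r(x_J^r)^T\preceq x_l^r(x_l^r)^T\otimes I$ for the first $l\in J$, and $\sum_rx_J^r(x_J^r)^T\preceq I$. We have $\calE_i(x)=\langle a,x_J\rangle\langle b,x_{J^c}\rangle$ for some partition $(J,J^c)$ and unit vectors $a,b$. The Cauchy--Schwarz inequality gives $\sum_r|\calE_i(x^r)|\leq1$.

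The tensor $\sigma_i\calE_i$ occurs in $\calA-\calB_\theta$ only if $\theta\leq\theta(i)$. Therefore, the left-hand side of~\eqref{eq:trunc} is at most $\sum_i\sigma_i\theta(i)\leq\sum_i\sigma_i^2/K\leq1/K$.
\end{proof}

The next lemma applies the contraction argument of~\cite{MSS16,SS17} one mode at a time.

\begin{Lemma}\label{lm:rankone}
Let $\calC$ be a tensor of order $d$ with $\|\calC\|_\flat\leq\kappa$, and let $0<\eta\leq1$. With probability at least $n^{-O_d(\eta^{-2})}$, a rank-one trial returns $y$ with $\calC(y)\geq\|\calC\|_\sigma-\eta\kappa$.
\end{Lemma}

\begin{proof}
Let $a$ be a tuple of unit vectors with $\calC(a)=\|\calC\|_\sigma$. Set
$$\eta'=\frac{\eta}{2d},\qquad s^2=2\log(2^{d+1}n^d),\qquad L=\frac{2s}{\eta'}.$$
Write $g_j=\gamma_ja_j+h_j$ with $h_j\perp a_j$. Then $\gamma_j$, $h_j$, and $\calC_j$ are independent. Consider the events
\begin{equation}\label{event}
\gamma_j\geq L,\qquad\|\calC_j\times_jh_j^T\|_\flat\leq s\|\calC_j\|_\flat.
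\end{equation}
Each matricization of $\calC_j\times_jh_j^T$ is a Gaussian combination of the corresponding matricizations $M_i$ of the slices of $\calC_j$ along an orthonormal basis of $a_j^\perp$. Placed side by side, or one above the other, the $M_i$ form a compression of a matricization of $\calC_j$. Hence (R1) applies with the bound $\|\calC_j\|_\flat$. There are at most $2^d$ matricizations and each has $n_1+n_2\leq n^d$. So, given $\calC_j$, the second event in~\eqref{event} has probability at least $1/2$. The first one has probability at least $(2\pi)^{-1/2}e^{-(L+1)^2/2}$. It follows that~\eqref{event} holds for all $j=d,\ldots,3$ with probability at least $n^{-O_d(\eta^{-2})}$.

Suppose that it does. Multiplying the $\calC_j$ by positive numbers changes neither the output nor the events, so we may normalize them by $\calC_d=\calC$ and
$$\calC_{j-1}=\gamma_j^{-1}\calC_j\times_jg_j^T=\calC_j\times_ja_j^T+\calE_j,\qquad\|\calE_j\|_\flat\leq\tfrac12\eta'\|\calC_j\|_\flat.$$
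By downward induction, $\|\calC_j\|_\flat\leq(1+(d-j)\eta')\kappa\leq2\kappa$ and $\|\calE_j\|_\flat\leq\eta'\kappa$. Therefore
$$\calC_2(y_1,y_2)\geq\calC_2(a_1,a_2)\geq\|\calC\|_\sigma-d\eta'\kappa,$$
and, for $j\geq3$,
$$\calC_j(y_1,\ldots,y_j)\geq\calC_j(y_1,\ldots,y_{j-1},a_j)\geq\calC_{j-1}(y_1,\ldots,y_{j-1})-\eta'\kappa.$$
The total loss is at most $2d\eta'\kappa=\eta\kappa$.
\end{proof}

By~\eqref{flat}, the tensors~\eqref{scaled} satisfy $\|\calC\|_\flat\leq K\theta$. We use Lemma~\ref{lm:rankone} with $\eta=1/(10K)$. A batch of trials is called \emph{accurate} if one of them gives $\calC(y)\geq\|\calC\|_\sigma-\theta/10$. A batch of $n^{O_d(\varepsilon^{-4})}\log(1/\zeta)$ trials is accurate with probability at least $1-\zeta$.

\subsection{The list and the selection}

We say that $W$ is \emph{feasible} if there are a Bessel family $(u^r)$ and scales $\theta_r\in\Theta_W$ such that
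$$\calB_{\theta_r}(u^r)\geq\theta_r\quad\text{for all }r,\qquad\sum_r\theta_r^p\geq W.$$

\begin{Lemma}\label{lm:list}
The list consists of at most $n\log(dn)+1$ terms. If it is completed, then
\begin{equation}\label{fractional}
\mu\sum_jx_l^j(x_l^j)^T\preceq I,\qquad1\leq l\leq d,
\end{equation}
and $V=W/5$. If $W$ is feasible and all batches are accurate, then the list is completed.
\end{Lemma}

\begin{proof}
First we check that~\eqref{newterm} defines a term. Since $|y_l|=1$, the definition of $D_l$ gives
$$b_l=W\theta^{-p}(D_ly_l)^TT_l(D_ly_l)\in[0,1].$$
Let $b=\sum_lb_l\leq d$. Then $|x_l|^2=1-b_l^2\leq1$ and $\theta\leq t\leq(d+1)\theta$. From $1+b_l\geq2^{b_l}$ and $2^{b/2}\geq(1+b)/2$ we get
$$\calB_\theta(x)=\calC(y)\prod_l\sqrt{1+b_l}\geq\frac\theta2\,2^{b/2}\geq\frac t4.$$
Thus~\eqref{term} holds. Every weight is at least $W/n$, which bounds the length of the list. Moreover,
\begin{equation}\label{cheap}
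\sum_lx_l^TT_lx_l\leq\frac{2b\,\theta^p}{W}\leq\frac{2w}{W}.
\end{equation}

We have $e^{x_lx_l^T}\preceq I+2x_lx_l^T$. By the Golden--Thompson inequality $\tr e^{G+H}\leq\tr(e^Ge^H)$ and~\eqref{cheap}, appending a term multiplies $Z$ by at most $1+4w/W$. Initially $Z=dn$. Hence, for the completed list,
$$\|G_l\|_2\leq\log Z\leq\log(dn)+\frac{4\Omega}{W}\leq\frac{5\Omega}{W}=\frac1\mu.$$
This is~\eqref{fractional}, and $V=\mu\Omega=W/5$.

Now let $W$ be feasible. At every step, $\sum_r\sum_l(u_l^r)^TT_lu_l^r\leq\sum_l\tr T_l=1$. So there is an index $r$ with $\sum_l(u_l^r)^TT_lu_l^r\leq\theta_r^p/W$. For $\theta=\theta_r$ we obtain
$$\prod_l|D_l^{-1}u_l^r|^2\leq\prod_l\big(1+W\theta^{-p}(u_l^r)^TT_lu_l^r\big)\leq e.$$
Thus $\|\calC\|_\sigma\geq\theta/\sqrt e>0.6\,\theta$, and an accurate batch finds $y$ with $\calC(y)\geq\theta/2$.
\end{proof}

Relation~\eqref{fractional} says that the list is a Bessel family if each tuple is counted with the fractional multiplicity $\mu$. When passing to a true Bessel family we cannot afford to shrink the vectors by a constant factor, because that would cost a factor exponential in $d$. Lemma~\ref{lm:select} keeps the product of all $d$ shrinking factors bounded from below.

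\begin{Lemma}\label{lm:select}
Let $x^j$ be finitely many tuples of vectors of norm at most one that satisfy~\eqref{fractional} for some $\mu>0$. Let $w_j$ be positive weights such that $w_j\geq V/n$, where $V=\mu\sum_jw_j$. Then the selection is well defined. It chooses indices $j_1,\ldots,j_m$, $m\leq n$, and outputs a Bessel family $y^1,\ldots,y^m$ such that
$$y_l^k=\alpha_l^kx_l^{j_k},\qquad\alpha_l^k>0,\qquad\prod_{l=1}^d\alpha_l^k\geq\frac18,\qquad\sum_{k=1}^mw_{j_k}\geq\frac{V}{4d^2}.$$
\end{Lemma}

\begin{proof}
Define
$$\Phi=\sum_l\tr(R_l\Psi_l),\qquad\Phi_0=\sum_l\tr\Psi_l\leq dV,\qquad\Gamma=\Phi-\Phi_0+2dV(u-1).$$
We show by induction that $F_l\prec uI$ and that $\Gamma$ is at most $4d^2$ times the weight chosen so far. Initially $\Gamma=0$. Since $\partial\Gamma/\partial u=2dV-Q$, and $Q$ decreases to zero as $u$ grows, the increase of $u$ is well defined and preserves both properties.

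Consider the moment when an index has to be chosen. Then $Q\leq2dV$, and $\Gamma\leq V$ because the selection has not stopped. Also,
$$\Gamma\geq(\Phi-\Phi_0/u)+dV(u-1),$$
and both summands are nonnegative, because $u\geq1$ and $R_l\succeq u^{-1}I$. Hence
\begin{equation}\label{ubound}
u\leq1+\frac1d,\qquad\mu\sum_jw_j\rho_j=\Phi-\Phi_0/u\leq V.
\end{equation}
All $\rho_j$ are nonnegative, so $\mu\sum_{j:\rho_j\leq2}w_j\geq V/2$. On the other hand,~\eqref{fractional} gives $\mu\sum_jq_j\leq Q\leq2dV$. Therefore, some $j$ with $\rho_j\leq2$ has $q_j\leq4dw_j$, as required in~\eqref{choice}.

The vectors~\eqref{shrink} satisfy $z_l^TR_lz_l\leq1-1/d$. Hence $F_l+z_lz_l^T\prec uI$. By the Sherman--Morrison formula, $\Phi$ and $\Gamma$ increase by
$$\sum_l\frac{z_l^TR_l\Psi_lR_lz_l}{1-z_l^TR_lz_l}\leq dq_j\leq4d^2w_j.$$
This completes the induction.

By~\eqref{ubound}, we have $F_l\preceq(1+1/d)I$ after the last iteration, so the output is a Bessel family. Since $(x_l^j)^TR_lx_l^j\leq1+(x_l^j)^T(R_l-u^{-1}I)x_l^j$, the product of the $d$ maxima in~\eqref{shrink} is at most $e^{\rho_j}\leq e^2$. Thus
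$$\prod_l\alpha_l^k\geq\frac1e\Big(\frac{d-1}{d+1}\Big)^{d/2}\geq\frac{1}{2^{3/2}e}>\frac18.$$
The bound on the total weight is the stopping rule. That rule also gives $(m-1)V/n<V/(4d^2)$, so $m\leq n$.
\end{proof}

\begin{Lemma}\label{lm:polar}
Applied to a Bessel family $y^1,\ldots,y^m$ with $m\leq n$, the orthogonalization returns orthogonal matrices with $f_p(U)^p\geq\sum_k|\calA(y^k)|^p$.
\end{Lemma}

\begin{proof}
We have $\|Y_l\|_2\leq1$, and a polar factor of $M_l$ maximizes $\langle M_l,Y\rangle$ over all matrices with $\|Y\|_2\leq1$. So the left-hand side of~\eqref{weighted} never decreases. By H\"older's inequality, its final value is at most $f_p(U)$.
\end{proof}

\subsection{The global guarantee}

We can now prove~\eqref{main}. No attempt is made to optimize the constant.

\begin{Theorem}\label{thm:main}
Let $d\geq3$, $1\leq p\leq2$, $0<\varepsilon<1$, and $C=41000$. For every nonzero $\calA\in\R^{n\times\cdots\times n}$ of order $d$, Algorithm~\ref{agm} applied to $\calA/\|\calA\|$ uses $n^{O_d(\varepsilon^{-4})}$ operations of exact real arithmetic. With probability at least $0.99$, it returns orthogonal matrices such that
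$$f_p(U)\geq\frac{\nu_p(\calA)}{Cd^{2/p}}-\varepsilon\,n^{1/p-1/2}\|\calA\|.$$
In particular, if $\nu_p(\calA)\geq\delta n^{1/p-1/2}\|\calA\|$ for some $\delta>0$, then with the same probability $f_p(U)\geq\nu_p(\calA)/(2Cd^{2/p})$ is attained in $n^{O_d(\delta^{-4})}$ operations.
\end{Theorem}

\begin{proof}
Let $\|\calA\|=1$ and $\nu=\nu_p(\calA)$. There are $O(\log(2/\varepsilon))$ guesses and $O(\log(n/\varepsilon))$ scales. By Lemma~\ref{lm:list}, the number of batches is polynomial in $n$ and $1/\varepsilon$. We take the batches large enough for all of them to be accurate with probability at least $0.99$. Together with Lemmas~\ref{lm:trunc} and~\ref{lm:select}, this gives the stated cost. From now on we assume that all batches are accurate. We also assume that $\nu\geq10\varepsilon N$, since otherwise the claimed lower bound is negative.

First we find a feasible guess. Let $(u^r)$ be the columns of an optimal solution, with $s_r=\calA(u^r)\in[0,1]$. Discard the indices with $s_r<4\varepsilon/\sqrt n$. Their contribution to $\sum s_r^2$ is at most $16\varepsilon^2$. For each remaining index choose $\theta_r\in\Theta$ with $2\theta_r\leq s_r<4\theta_r$, and discard the index if $\calB_{\theta_r}(u^r)<\theta_r$. For an index discarded in this way, $|\calA(u^r)-\calB_{\theta_r}(u^r)|\geq\theta_r$. By Lemma~\ref{lm:trunc}, these indices contribute at most $16/K\leq4\varepsilon^2$ to $\sum s_r^2$. So the vector of all discarded $s_r$ has $\ell_p$ norm at most $5\varepsilon N$. Summing over the kept indices, we get
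$$N\geq G\coloneqq\Big(\sum_r\theta_r^p\Big)^{1/p}\geq\frac{\nu-5\varepsilon N}{4}\geq\frac\nu8\geq\varepsilon N.$$
Hence the algorithm tries a guess with $2W\leq G^p<4W$. The kept indices with $\theta_r^p<W/n$ contribute at most $W$ to $G^p$, so this guess is feasible.

For this $W$, Lemmas~\ref{lm:list} and~\ref{lm:select} give a Bessel family $y^1,\ldots,y^m$, $m\leq n$. Denote the parameters of the corresponding terms by $\vartheta_k\in\Theta_W$ and $t_k$. Then
$$\calB_{\vartheta_k}(y^k)\geq\frac{t_k}{32},\qquad\Big(\sum_kt_k^p\Big)^{1/p}\geq\Big(\frac{W}{20d^2}\Big)^{1/p}\geq\frac{\nu}{8(80d^2)^{1/p}}\geq\frac{\nu}{640\,d^{2/p}}.$$

It remains to return from the truncations to $\calA$. Let $\xi_k=|\calA(y^k)-\calB_{\vartheta_k}(y^k)|$. Since $t_k\leq(d+1)\vartheta_k$, Lemma~\ref{lm:trunc} gives $\sum_kt_k\xi_k\leq(d+1)/K=\varepsilon^2$. Thus the numbers $t_k$ for which $\xi_k>t_k/64$ have $\ell_2$ norm at most $8\varepsilon$, and $\ell_p$ norm at most $8\varepsilon N$. All other indices satisfy $\calA(y^k)\geq t_k/64$. By Lemma~\ref{lm:polar},
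$$f_p(U)\geq\frac1{64}\Big(\frac{\nu}{640\,d^{2/p}}-8\varepsilon N\Big)\geq\frac{\nu}{Cd^{2/p}}-\varepsilon N.$$
For the last assertion, take $\varepsilon=\delta/(2Cd^2)$.
\end{proof}

\section{Hardness proofs}\label{sec:hardness}

\subsection{The factor $d^2$}

In this subsection $D=d-2$ is sufficiently large, $\lambda=\log D$, and $m=\lceil3\lambda\rceil\leq4\lambda$. We are going to encode a graph of degree almost $D^2$ in a tensor. The vertices will be unit vectors, and adjacent vertices will have inner products of order only $\lambda/D$. For rank-one tensors such an overlap costs almost nothing. We therefore construct forms that are much more sensitive to a common displacement of their arguments.

On $\R^n$ define
$$\varphi(y)=\frac{\sin|y|}{|y|},\qquad H(y)=\varphi\Big(\frac{y}{10m}\Big)^m,\qquad h(y)=\min\Big\{1,\frac{20m}{|y|}\Big\}^m,$$
each with the value one at the origin. We write $\partial_v$ for the derivative along the vector $v$.

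\begin{Lemma}\label{lm:derivatives}
For all $k\geq0$ and $y,v_1,\ldots,v_k\in\R^n$,
$$|\partial_{v_1}\cdots\partial_{v_k}H(y)|\leq h(y)\prod_{i=1}^k\frac{|v_i|}{10}.$$
\end{Lemma}

\begin{proof}
By (R2) it is enough to consider $v_1=\cdots=v_k=v$ with $|v|=1$. We claim that
\begin{equation}\label{sinc}
|\partial_v^j\varphi(y)|\leq\min\{1,2/|y|\},\qquad j\geq0.
\end{equation}
Identify the span of $y$ and $v$ with a subspace of $\R^3$. There, $\varphi(y)$ is the mean of $e^{i\langle\omega,y\rangle}$ over the unit sphere. Hence, for $y\neq0$,
$$\partial_v^j\varphi(y)=\frac{i^j}{2}\int_{-1}^1e^{i|y|s}g(s)\,ds,$$
where $g(s)$ is the mean of $\langle\omega,v\rangle^j$ over the circle $\langle\omega,y\rangle=s|y|$. Clearly $|g|\leq1$. Along each meridian, $\langle\omega,v\rangle=\rho\cos(\phi-\phi_0)$ with $0\leq\rho\leq1$ and $0\leq\phi\leq\pi$. The $j$th power of this function has total variation at most $2$, and so has $g$. Integration by parts proves~\eqref{sinc}.

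By the product rule, $\partial_v^kH(y)$ is a sum of $m^k$ products. By~\eqref{sinc}, each of them is at most $(10m)^{-k}h(y)$ in absolute value.
\end{proof}

Let $a$ be a unit vector and let $P$ be an orthogonal projector. For $x=(x_1,\ldots,x_D)$ write $x_l=c_la+v_l$ with $v_l\perp a$, and define
\begin{equation}\label{gadget}
\calF_{a,P}(x)=\Big(\prod_{l=1}^D(c_l+\partial_{Pv_l})H\Big)(0).
\end{equation}
This is a multilinear form of order $D$, and $\calF_{a,P}(a,\ldots,a)=1$.

\begin{Lemma}\label{lm:gadget}
Let $x_1,\ldots,x_D$ be unit vectors, $L=\{l:|v_l|^2\leq1/2\}$, and $s=\sum_{l\in L}v_l/c_l$. Then
$$|\calF_{a,P}(x)|\leq\exp\Big(-\frac15\sum_{l=1}^D|v_l|^2\Big)\,h(Ps).$$
In particular, $\|\calF_{a,P}\|_\sigma=1$.
\end{Lemma}

\begin{proof}
For $l\in L$ set $\xi_l=Pv_l/c_l$, so that $|\xi_l|^2\leq2|v_l|^2\leq1$. We factor
$$c_l+\partial_{Pv_l}=c_l\,\psi(\partial_{\xi_l})\,e^{\partial_{\xi_l}},\qquad\psi(z)=(1+z)e^{-z}=1-\sum_{k\geq2}\frac{k-1}{k!}(-z)^k.$$
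By Lemma~\ref{lm:derivatives}, all these series converge absolutely when applied to $H$, and $e^{\partial_\xi}$ acts as the translation by $\xi$. Therefore
$$\calF_{a,P}(x)=\Big(\prod_{l\in L}c_l\psi(\partial_{\xi_l})\prod_{l\notin L}(c_l+\partial_{Pv_l})H\Big)(Ps).$$
We expand the products and apply Lemma~\ref{lm:derivatives} to each derivative. The resulting bound is $h(Ps)$ times one factor for each mode. Since $\sum_{k\geq2}(k-1)/k!=1$, the factor for $l\in L$ is at most
$$|c_l|\Big(1+\frac{|\xi_l|^2}{100}\Big)\leq\exp\Big(-\frac{|v_l|^2}{2}+\frac{|v_l|^2}{50}\Big)\leq e^{-|v_l|^2/5}.$$
For $l\notin L$ it is at most $2^{-1/2}+1/10<e^{-1/5}\leq e^{-|v_l|^2/5}$.
\end{proof}

Now we show that two forms with slightly correlated centers cannot both be large on columns of the same orthogonal matrices.

\begin{Lemma}\label{lm:conflict}
Let $a,a'$ be unit vectors with $1100\lambda/D\leq|\langle a,a'\rangle|\leq1/2$, and let $P,P'$ be orthogonal projectors with $Pa'=a'$ and $P'a=a$. Let $x,x'$ be tuples of unit vectors such that either $x=x'$, or $x_l\perp x_l'$ for all $l$. Then
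$$\min\{|\calF_{a,P}(x)|,\,|\calF_{a',P'}(x')|\}<D^{-3}.$$
\end{Lemma}

\begin{proof}
Suppose that both numbers are at least $D^{-3}$. Lemma~\ref{lm:gadget} gives
$$\sum_l|v_l|^2\leq15\lambda,\qquad D-|L|\leq30\lambda,\qquad|Ps|\leq20em\leq220\lambda,$$
and the same bounds hold for the primed quantities.

If $x=x'$, then $|v_l|^2+|v_l'|^2\leq30\lambda/D$ for some $l$. For large $D$, both $a$ and $a'$ are then close to the line spanned by $x_l$. This contradicts $|\langle a,a'\rangle|\leq1/2$.

In the other case, for every $l\in L\cap L'$ we have
$$0=\frac{\langle x_l,x_l'\rangle}{c_lc_l'}=\langle a,a'\rangle+\frac{\langle v_l,a'\rangle}{c_l}+\frac{\langle a,v_l'\rangle}{c_l'}+\frac{\langle v_l,v_l'\rangle}{c_lc_l'}.$$
We sum these relations over $L\cap L'$, which has at least $D-60\lambda\geq D/2$ elements. The sum of the second terms differs from $\langle s,a'\rangle=\langle Ps,a'\rangle$ by at most $|L\setminus L'|\leq30\lambda$, so its absolute value is at most $250\lambda$. The same is true for the third terms. The last terms contribute at most $2\sum_l|v_l||v_l'|\leq30\lambda$. Hence $|\langle a,a'\rangle|\leq1060\lambda/D$, which is again a contradiction.
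\end{proof}

\begin{Theorem}\label{thm:hard}
There are absolute constants $c>0$ and $d_0$ with the following property. For every fixed $d\geq d_0$ there is $\delta_d>0$ such that, for every $p\in[1,2]$, it is NP-hard to approximate $\nu_p(\calA)$ within the factor
$$\Big(\frac{c\,d^2}{\log^7d}\Big)^{1/p}$$
on the class of rational tensors of order $d$ with $\nu_p(\calA)\geq\delta_d\,n^{1/p-1/2}\|\calA\|$.
\end{Theorem}

\begin{proof}
Set
$$\beta=\frac{5000\lambda}{D},\qquad k=\lceil12\lambda\rceil,\qquad\Delta=\Big\lfloor\frac{1}{6k\beta^2}\Big\rfloor.$$
Then $\Delta$ is of order $D^2/\lambda^3$ and $\Delta+1\leq D^2$. Consider a graph on the vertices $1,\ldots,n$ with maximum degree at most $\Delta$ and independence number $\alpha$. Note that $\alpha\geq n/(\Delta+1)\geq nD^{-2}$. We construct in polynomial time a tensor with
\begin{equation}\label{reduction}
\frac\alpha8\leq\nu_p(\calA)^p\leq2\alpha,\qquad\|\calA\|\leq D^D\sqrt n.
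\end{equation}
The theorem then follows from (R3), with $\delta_d=1/(8D^{D+2})$.

\emph{The vectors.} Let $S$ be the symmetric adjacency matrix with independent random signs on the edges. The expectation of $(S^{2k})_{rr}$ is the number of closed walks of length $2k$ from $r$ that use every edge an even number of times. The steps of such a walk can be paired so that paired steps use the same edge. The walk is determined by the pairing and by the neighbors chosen at the earlier step of each pair. So there are at most $(2k-1)!!\,\Delta^k\leq(2k\Delta)^k$ such walks. Since $k$ is a constant, the method of conditional expectations finds in polynomial time a choice of signs with
$$\tr(\beta S)^{2k}\leq n(2k\Delta\beta^2)^k\leq n3^{-k}\leq nD^{-12}.$$
Let $E\succeq0$ be the negative part of $I+\beta S$, so that $I+\beta S+E\succeq0$. As $\max\{0,-1-z\}\leq z^{2k}$ for real $z$, we have $\tr E\leq nD^{-12}$. Let $b_1,\ldots,b_n\in\R^n$ be the columns of $(I+\beta S+E)^{1/2}$.

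The set $X=\{r:E_{rr}\leq D^{-6}\}$ omits at most $nD^{-6}$ vertices. For $r,s\in X$ we have $1\leq|b_r|^2\leq1+D^{-6}$ and $|E_{rs}|\leq D^{-6}$. For $r\in X$ choose a rational unit vector $a_r$ with $|a_r-b_r|\leq2D^{-6}$. Then
\begin{equation}\label{overlap}
\beta/2\leq|\langle a_r,a_s\rangle|\leq2\beta\qquad\text{for adjacent }r,s\in X.
\end{equation}
The estimates that we use are not affected if the tolerances $D^{-6}$ are met only up to a factor of two. So $X$ and the $a_r$ can be computed in polynomial time.

\emph{The tensor.} Let $P_r$ be the orthogonal projector onto the span of the vectors $a_s$, where $s\in X$ is adjacent to $r$. Let $\calF_r=\calF_{a_r,P_r}$ and
$$\calA(x_1,\ldots,x_D,y,z)=\sum_{r\in X}\calF_r(x_1,\ldots,x_D)\,y_rz_r.$$
The Taylor coefficients of $H$ are rational, so $\calA$ is rational and computable in polynomial time. The form $\calF_r$ has spectral norm one, and it depends only on the projections of its arguments onto a subspace of dimension at most $\Delta+1$. Hence $\|\calF_r\|^2\leq(\Delta+1)^D$, which gives the bound on $\|\calA\|$ in~\eqref{reduction}.

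\emph{The upper bound.} Let $U_1,\ldots,U_d$ be orthogonal and let $x^i=(U_1e_i,\ldots,U_De_i)$. Let $J$ be the set of $r\in X$ such that $|\calF_r(x^i)|\geq D^{-3}$ for some $i$. By~\eqref{overlap} and Lemma~\ref{lm:conflict}, $J$ is an independent set. The matrix with the entries $\pi_{ri}=|(U_{d-1})_{ri}(U_d)_{ri}|$ has row and column sums at most one, and
$$|\calS_{ii\cdots i}|\leq\sum_{r\in X}\pi_{ri}|\calF_r(x^i)|\leq1.$$
Therefore $f_p(U)^p\leq f_1(U)\leq|J|+nD^{-3}\leq2\alpha$.

\emph{The lower bound.} Take an independent set $J\subseteq X$ with $|J|\geq\alpha-nD^{-6}$. Let $B$ be the matrix with the columns $b_r$, $r\in J$. Then $B^TB=I+E_J$, where $E_J$ is a principal submatrix of $E$. The matrix $B(I+E_J)^{-1/2}$ has orthonormal columns $q_r$, $r\in J$, and
$$\sum_{r\in J}|b_r-q_r|^2=\tr\big((I+E_J)^{1/2}-I\big)^2\leq\tr E\leq nD^{-12}.$$
Thus $|q_r-a_r|\leq2D^{-3}$ for all but at most $nD^{-6}$ indices $r\in J$. For these indices, changing one argument at a time and using $\|\calF_r\|_\sigma=1$, we get
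$$\calF_r(q_r,\ldots,q_r)\geq1-2D^{-2}\geq\frac12.$$
Let $U_1=\cdots=U_D$ be an orthogonal matrix whose $r$th column is $q_r$ for $r\in J$, and let $U_{d-1}=U_d=I$. Then $f_p(U)^p\geq(\alpha-2nD^{-6})/4\geq\alpha/8$. This proves~\eqref{reduction}.
\end{proof}

On the class of tensors from Theorem~\ref{thm:hard}, Theorem~\ref{thm:main} attains the factor $2Cd^{2/p}$ with polynomially many operations. The two bounds differ by $O(\log^{7/p}d)$. Theorem~\ref{thm:hard} says nothing about small orders, and we do not know the best factor for $d=3$.

\subsection{The additive term}

Without a lower bound on the optimum, the problem contains the approximation of the tensor spectral norm.

\begin{Proposition}\label{prop:additive}
Let $d\geq4$ and $1\leq p\leq2$. Under the exponential time hypothesis, no deterministic polynomial-time algorithm approximates $\nu_p$ within a constant factor on all rational tensors of order $d$.
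\end{Proposition}

\begin{proof}
Let $M$ be a matrix with the rows $m_i\in\R^q$. After padding with zeros, $q$ is a power of two. By H\"older's inequality, the tensor $\calT=\sum_im_i^{\otimes4}$ has the spectral norm $\sigma=\max_{|x|=1}\|Mx\|_4^4$.

Let $g$ range over the $q^2$ orthogonal matrices $g=\Sigma\Pi$, where $\Sigma$ is a diagonal matrix formed from a row of the Sylvester--Hadamard matrix of order $q$ and $\Pi$ is a cyclic shift. Then $\sum_gg^Taa^Tg=qI$ for every unit vector $a$. Take $n=q^3$. For $x\in\R^n$, let $\hat x$ consist of its first $q$ coordinates, let $x[g]\in\R^q$ be its $q^2$ consecutive blocks, and let $e_g$ be $q^2$ distinct coordinate vectors. Define
$$\calA(x)=\sum_g\calT(g\hat x_1,g\hat x_2,x_3[g],x_4[g])\prod_{l=5}^d\langle x_l,e_g\rangle.$$
For unit vectors, $|\calA(x)|\leq\sigma|\hat x_1||\hat x_2|$. The numbers $|\hat x|^2$ add up to $q$ over an orthonormal basis, so $\nu_p(\calA)^p\leq q\sigma^p$.

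Let $\calT(a_1,a_2,a_3,a_4)=\sigma$ with unit vectors $a_l$. Let $x^g$ consist of $g^Ta_1$ and $g^Ta_2$ placed in the first $q$ coordinates, $a_3$ and $a_4$ placed in the block $g$, and $e_g$ in the remaining modes. Then $\calA(x^g)=\sigma$, and~\eqref{fractional} holds with $\mu=1/q$. Lemma~\ref{lm:select} with unit weights and $V=q$, followed by Lemma~\ref{lm:polar}, gives $\nu_p(\calA)^p\geq(\sigma/8)^pq/(4d^2)$. Hence $\nu_p(\calA)$ determines $\sigma$ up to a constant factor, and the claim follows from (R4).
\end{proof}

\section{An example}\label{sec:example}

We close by showing that neither the standard initializations nor local optimality imply a bound like~\eqref{main}. Let $n\geq d\geq3$ and $0<\eta<1$. With indices taken modulo $n$, set
$$\calA=\sum_{i=1}^ne_{i+1}\otimes e_{i+2}\otimes\cdots\otimes e_{i+d}+\eta\sum_{i=1}^ne_i^{\otimes d}.$$
The first sum is orthogonally diagonalizable and $\|\calA\|^2=(1+\eta^2)n$. Cyclic shift matrices give the trace $n$, so $\nu_1(\calA)\geq2^{-1/2}\sqrt n\|\calA\|$.

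Every mode-$l$ matricization satisfies $A_{(l)}A_{(l)}^T=(1+\eta^2)I$, so the identity matrices are also a valid HOSVD initialization. There the trace is $\eta n$. The diagonal is positive and all entries with exactly $d-1$ equal indices vanish. Hence every rotation angle in the trace maximization algorithm from~\cite{BP21} is zero, and that algorithm does not move.

For $d\geq4$ this point is even a strict local maximizer. Let $U_l=e^{X_l}$ with skew-symmetric $X_l$, and $\|X\|^2=\sum_l\|X_l\|^2$. The nonzero entries of the first sum have $d$ distinct indices, so they contribute $O(\|X\|^{d-1})$ to the trace. Thus
$$\tr(\calS)=\eta n-\frac\eta2\|X\|^2+O(\|X\|^3).$$
The ratio of this local maximum to the global one is at most $\eta$, which can be arbitrarily small. In contrast, by Theorem~\ref{thm:main} with $\delta=2^{-1/2}$, Algorithm~\ref{agm} gives the trace at least $n/(2Cd^2)$ with probability at least $0.99$, for all $n$ and $\eta$.

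\end{document}
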